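# Ideal Adaptation with Sub-Gaussian Errors of Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Johnstone showed that, under normal errors, an oracle for keeping or killing the coefficients in an orthonormal basis can be mimicked to within a factor $\sim2\log n$, and no better. We extend their theorem to independent errors with any known sub-Gaussian distribution $F$. Asymptotically, and uniformly over signals and orthonormal bases, the number 2 may be replaced by a constant $\kappa(F)$. This is the largest of three terms, determined by the Fisher information $I$, by the divergences between translates of $F$, and by the tails of $F$. Under regularity conditions on $F$, no smaller constant serves for all bases. For bounded errors of variance one, $\kappa=2/I<2$; for uniform errors the factor is $o(\log n)$. In wavelet bases, thresholding at nonrandom levels stays at $2\log n$ or above for all these laws. Our estimator predicts the observations one at a time, keeps those it cannot predict with confidence, and then applies a very low threshold. We do not give a fast algorithm for it.

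**Keywords:** Fisher information; Kullback–Leibler divergence; Oracle inequality; Sequential prediction; Wavelet shrinkage.

## 1 Introduction

Consider the problem of recovering a vector $f\in\mathbb R^n$ from

$$y_i=f_i+e_i,\qquad i=1,\dots,n. \tag{1}$$

The $e_i$ are independent copies of a variable $e$ with known distribution $F$, mean zero and variance one. Other variances are covered by rescaling. Let $\mathcal W$ be an orthogonal matrix with rows $W_1,\dots,W_n$, for instance a wavelet transform, and put $\theta=\mathcal Wf$. The risk of an estimator is $E\|\hat f-f\|^2$, in the Euclidean norm. Nothing is assumed about $f$.

### 1.1 The Cost of Mimicking an Oracle

An oracle that tells us which empirical coefficients $(\mathcal Wy)_j$ to keep achieves the *ideal risk*

$$\mathcal R(f)=\sum_{j=1}^n\min(\theta_j^2,1),$$

whatever the shape of $F$. Put $N(f)=1+\mathcal R(f)$. The cost of doing without the oracle, in a given basis and in the least favourable basis, is

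$$\Lambda_n(\mathcal W,F)=\inf_{\hat f}\sup_f\frac{E\|\hat f-f\|^2}{N(f)},\qquad \bar\Lambda_n(F)=\sup_{\mathcal W}\Lambda_n(\mathcal W,F).$$

For normal errors, Donoho and Johnstone (1994, Theorems 1–3) proved that $\Lambda_n\le2\log n+1$ and $\Lambda_n\sim2\log n$. Their estimator applies the soft threshold $\eta(w,\lambda)=\operatorname{sgn}(w)(|w|-\lambda)_+$ to each coefficient. The basis is immaterial there, since an orthogonal transform preserves the law of the noise. For other $F$ the transformed errors are generally dependent, and the problem does not split into scalar problems.

### 1.2 Non-Normal Errors

Call $F$ *sub-Gaussian* if, for some $\tau$, $E\exp(ue)\le\exp(\tau^2u^2/2)$ for all real $u$. Necessarily $\tau\ge1$. The standard extension of the Donoho–Johnstone argument thresholds at $\tau(2\log n)^{1/2}$ and gives

$$\bar\Lambda_n(F)\le\{2\tau^2+o(1)\}\log n. \tag{2}$$

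The work closest to ours is that of Averkamp and Houdré (2003), who study thresholding against the ideal risk, and its minimax properties, for exponential, normal mixture and compactly supported noise. Averkamp and Houdré (2005, Remark 3.6) observe that over certain Besov balls other estimators beat thresholding when the noise is uniform or Bernoulli.

Under smoothness assumptions on $f$, one can also pass to a Gaussian problem, by asymptotic equivalence (Grama and Nussbaum, 2002) or by local medians (Brown, Cai and Zhou, 2008). The former brings in the Fisher information. These reductions do not apply to arbitrary $f$, which may vary at the finest scale. To our knowledge, no inequality valid for all signals and all bases has been proved with a constant below 2.

### 1.3 Three Ways to Hide a Coefficient

Let $F_a$ be the law of $e+a$, let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence, and put $K(a)=D(F_a\|F)$. Let $I=\int h'^2/h$ if $F$ has an absolutely continuous density $h$, and $I=\infty$ otherwise. With $1/\infty=0$, define

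$$\kappa_0=\frac2I,\qquad \kappa_1=\sup_{a\ne0}\frac{a^2}{K(a)},\qquad \kappa_\infty=\inf\{c>0:E\exp(e^2/c)<\infty\},$$

$$\kappa=\kappa(F)=\max(\kappa_0,\kappa_1,\kappa_\infty). \tag{3}$$

The heuristic is as follows. A signal of height $a$ on $m$ sample points supplies a log-likelihood ratio near $mK(a)$. It is lost among $n$ competitors if $mK(a)<\log n$, so an energy $ma^2\approx\{a^2/K(a)\}\log n$ can go unnoticed. The three terms correspond to low and wide signals, to signals of width about $\log n$, and to tall spikes.

We prove that no combination of coefficients, in any orthonormal basis, does worse:

$$\bar\Lambda_n(F)\le\{\kappa(F)+o(1)\}\log n\qquad\text{for every sub-Gaussian }F. \tag{4}$$

One always has $\kappa\le2\tau^2$, so (4) contains (2). Table 1 shows how large the gain can be.

**Table 1.** *The constant for some laws, each rescaled to variance one*

| Law | $\kappa_0$ | $\kappa_1$ | $\kappa_\infty$ | $\kappa$ |
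|---|---|---|---|---|
| Normal | 2 | 2 | 2 | 2 |
| Density $\propto\exp(-x^4)$ | 1.459 | 1.459 | 0 | 1.459 |
| Density $\propto(1-x^2)_+^2$ | 1.4 | 0 | 0 | 1.4 |
| Uniform, or $\pm1$ | 0 | 0 | 0 | 0 |
| Equal mixture of unit normals at $\pm3$ | $\le0.223$ | $\ge0.371$ | 0.2 | $\kappa_1$ |

### 1.4 Contents

Section 2 states the upper and lower bounds, applies them to wavelets and describes the estimator. Section 3 makes the comparison with thresholding. Section 4 discusses the hypotheses and related ideas. The remaining proofs are in Section 5.

## 2 Decision Theory for a General Error Law

### 2.1 The Oracle Inequality

Write $\log_+x=\max(\log x,0)$.

**Theorem 1.** *Assume model (1), with $F$ sub-Gaussian. There is a sequence $\epsilon_n\to0$, depending only on $F$, such that for every $n\ge2$ and every orthogonal $\mathcal W$ some estimator satisfies*

$$E\|\hat f-f\|^2\le N(f)\Big\{\kappa(F)\log_+\frac n{N(f)}+\epsilon_n\log n\Big\}\qquad\text{for all }f\in\mathbb R^n. \tag{5}$$

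*In particular, (4) holds.*

The law $F$ need not be symmetric or have a density. For the converse we use two regularity conditions.

[F1] Either $I=\infty$, or $\operatorname{pr}\{h(e)>2h(e+a)\}=O(|a|^{2+\gamma})$ as $a\to0$, for some $\gamma>0$.

[F2] Either $\kappa_\infty=0$, or $F$ has a bounded density that is monotone on $(-\infty,-x_0]$ and on $[x_0,\infty)$, for some $x_0$.

Call a sequence of bases *diffuse* if for every $\alpha>0$ there is an $\alpha'>0$ such that, for large $n$, at least $n^{1-\alpha}$ rows satisfy $\max_i|W_j(i)|\le n^{-\alpha'}$. The discrete cosine basis is an example.

A *wavelet basis* will mean the periodised transform, for dyadic $n$, built from the Haar wavelet or from a fixed Hölder continuous wavelet of compact support. Level $l$ has $2^l$ rows with entries $O\{(2^l/n)^{1/2}\}$; see Averkamp and Houdré (2005, Section 3). Wavelet bases are therefore diffuse. Their finest level consists of $n/2$ shifts of one fixed filter.

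**Theorem 2.** *Assume model (1).*

*(a) Under [F1], every diffuse sequence of bases has $\liminf\Lambda_n/\log n\ge\kappa_0$.*

*(b) For every $F$, $\liminf\bar\Lambda_n/\log n\ge\kappa_1$. If $F$ is symmetric, the Haar basis has $\limsup\Lambda_n/\log n\ge\kappa_1$.*

*(c) Under [F2], the coordinate basis has $\limsup\Lambda_n/\log n\ge\kappa_\infty$.*

*(d) If $F$ has a bounded density $h$ with $\limsup_{|x|\to\infty}\{-\log h(x)\}/x^2\le1/c$ for some $c>0$, every wavelet basis has $\liminf\Lambda_n/\log n\ge c$.*

Since $F$ is sub-Gaussian exactly when $\kappa_\infty<\infty$, the two theorems identify the constant.

**Corollary 1.** *Under [F1] and [F2],*

$$\limsup_{n\to\infty}\frac{\bar\Lambda_n(F)}{\log n}=\kappa(F),$$

*whether this is finite or infinite. If in addition $\kappa=\max(\kappa_0,\kappa_1)$, the upper limit is a limit.*

### 2.2 Wavelet Bases

Theorem 1 applies to the complete wavelet transform, including its finest levels. Together with Theorem 2 it gives the following.

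**Corollary 2.** *Let $F$ be sub-Gaussian.*

*(i) If $\kappa=\kappa_0$ and [F1] holds, then $\Lambda_n/\log n\to2/I$ in every wavelet basis.*

*(ii) If $\kappa=\kappa_1$ and $F$ is symmetric, then $\limsup\Lambda_n/\log n=\kappa_1$ in the Haar basis.*

*(iii) If $\kappa=\kappa_\infty>0$ and $F$ has a bounded density with $-\log h(x)\sim x^2/\kappa_\infty$ as $|x|\to\infty$, then $\Lambda_n/\log n\to\kappa_\infty$ in every wavelet basis.*

Each case occurs. Recall that $I>1$ unless $F$ is normal.

*Bounded errors.* Every $F_a$ with $a\ne0$ puts mass outside the support of $F$. So $\kappa_1=\kappa_\infty=0$ and $\kappa=2/I<2$. For a density proportional to $(1-x^2)_+^\nu$ with $\nu>1$, the event in [F1] requires $e$ to lie within $O(|a|)$ of an endpoint. Its probability is $O(|a|^{\nu+1})$, and case (i) applies. After rescaling, $\kappa=2(\nu-1)(2\nu+3)/\{\nu(2\nu+1)\}$.

*Light tails.* Let $h\propto\exp(-V)$, with $V$ a positive multiple of $|x|^\nu$ and $\nu>2$. Since $|e+a|$ is stochastically larger than $|e|$, we have $K''(a)=EV''(e+a)\ge EV''(e)=I$. Hence $\kappa_1=\kappa_0$, while $\kappa_\infty=0$. The event in [F1] requires $|e|$ to be at least of order $|a|^{-1/(\nu-1)}$, so case (i) applies again.

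*Location mixtures.* Before rescaling, the last law in Table 1 has variance 10, tail constant 2 and information $1-9E\operatorname{sech}^2(3e)\ge1-9\exp(-9/2)$. Convexity of the divergence gives $K(6)\le9+\log2$. These bounds yield the table entries, so case (ii) applies. Thus Fisher information and tails alone do not give the constant.

*Scale mixtures.* For a finite mixture of centred normals with largest variance $\tau^2$, we have $\kappa=\kappa_\infty=2\tau^2$. This is case (iii), and (2) is already sharp.

### 2.3 The Estimator

Put $\rho(u)=1-\exp(-u^2)$. For a distribution $\pi$ on the line, define its *spread* by

$$v=\min_b\int\rho(u-b)\,\pi(du),$$

and its *centre* $b$ as the smallest minimiser. The minimum is attained, because the integral is continuous in $b$, is less than 1, and tends to 1 at infinity.

Give an integer vector $m\in\mathbb Z^n$ with $k$ nonzero entries the weight

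$$w(m)=2^{-k-1}\binom nk^{-1}\prod_{j:\,m_j\ne0}(4m_j^2)^{-1}.$$

The weights sum to at most one.

**Definition 1.** Fix $s\in(0,1]$, $c_1>0$, $\beta\in[1/2,1)$ and $\delta\in(0,1)$.

1. *Smooth the noise.* Put $Y_i=y_i+sz_i=f_i+\varepsilon_i$, where the $z_i$ are independent standard normal variables, independent of $y$. Let $P$ be the law of $\varepsilon_i$, $P_x$ its translate by $x$, and $p$ its density, which is bounded and positive.

2. *Form candidates.* Round each entry of $\mathcal WY$ to the nearest multiple of $L=\lceil\log n\rceil$, obtaining $Z$. Put $g(m)=\mathcal W^T(Z+m)$ for $m\in\mathbb Z^n$.

3. *Predict.* Let $\pi_i$ be the distribution of $g_i(m)$ when $m$ has probability proportional to
$$w(m)\prod_{l<i}p\{Y_l-g_l(m)\}^\beta .$$
Let $b_i$ and $v_i$ be its centre and spread. Since $\pi_i$ is not degenerate, $v_i>0$.

4. *Keep or shrink each observation.* With $T=\{i:v_i>\delta\}$ and $\lambda_i^2=c_1\log(1/v_i)$, put
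$$\tilde y_i=\begin{cases}Y_i,&i\in T,\\ b_i+\eta(Y_i-b_i,\lambda_i),&i\notin T.\end{cases}$$

5. *Threshold lightly.* With $t_n=(\log n)^{1/4}$, put $\hat\theta_j=\eta\{(\mathcal W\tilde y)_j,t_n\}$ and $\hat f=\mathcal W^T\hat\theta$.

Averaging $\hat f$ over $z$ removes the randomisation and does not increase the risk.

### 2.4 Proof Outline for Theorem 1

The weights charge about $\log(n/N)$ for each significant coefficient. By the chain rule, the total divergence of the predictions in step 3 is therefore at most about $N\log(n/N)$.

When the spread $v_i$ is small, a scalar inequality (Lemma 2) bounds the squared error of $\tilde y_i$ by essentially $\kappa$ times the $i$th divergence. This produces the main term of (5).

The remaining indices form the set $T$, of expected size $O(N\log n)$. The noise kept on $T$ is too large to ignore, but step 5 removes it. By orthogonality, few basis vectors can have appreciable mass on $T$. Also, whether $i\in T$ is decided from $Z$ and the earlier observations. A martingale bound then shows that the low threshold $t_n$ suffices (Lemma 5).

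The vector $Z$ depends on all the data. Its entropy is only $O(N)$, and this bounds the effect of the dependence (Lemmas 3 and 4).

## 3 Fixed Thresholds Cannot Go Below $2\log n$

The gain in Theorem 1 is not available by retuning the usual rules. The following observation is in the spirit of Averkamp and Houdré (2003), and is included for comparison.

**Proposition 1.** *Let $F$ be sub-Gaussian and the bases diffuse. If $\hat f$ applies soft or hard thresholding to $\mathcal Wy$, with any nonrandom thresholds $\lambda_j$, then*

$$\sup_f E\|\hat f-f\|^2/N(f)\ge\{2-o(1)\}\log n.$$

**Proof.** Fix $\alpha\in(0,1/3)$ and consider the $n^{1-\alpha}$ or more rows supplied by diffuseness. Put $\zeta_j=\sum_iW_j(i)e_i$. Uniformly over these rows, $\log E\exp(u\zeta_j)\sim u^2/2$ for $u$ of order $(\log n)^{1/2}$. Let $x^2=2(1-2\alpha)\log n$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives, uniformly,

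$$\operatorname{pr}(\zeta_j>x+1)=n^{-1+2\alpha+o(1)}.$$

If at least half of these rows have $\lambda_j\le x$, the risk at $f=0$ is at least $n^{\alpha-o(1)}$. Otherwise, set $\theta_j^2=2(1-3\alpha)\log n$ on those with $\lambda_j>x$, and $\theta_j=0$ elsewhere. By Chebyshev's inequality, each such coefficient is estimated as zero with probability tending to one. The ratio is then at least $\{2(1-3\alpha)-o(1)\}\log n$. Let $\alpha\to0$. ∎

## 4 Discussion

### 4.1 The Role of the Basis

Orthogonality is essential. Take uniform errors and a dictionary of at most $n$ vectors, namely those with entries $\pm1$ in the first $m=\lfloor\log_2n\rfloor$ places and zero elsewhere. If $f$ is one of them, projection on the correct vector has risk 1. Under the uniform prior on the dictionary, the Bayes risk is $(1-3^{-1/2})m$. So a factor of order $\log n$ is unavoidable for this dictionary, although $\kappa=0$.

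Among orthonormal bases the constant can vary. In the coordinate basis, soft thresholding at $(c\log n)^{1/2}$ gives the factor $\{c+o(1)\}\log n$ for each $c>\kappa_\infty$. For the mixture in Table 1, the constant is thus at most 0.2 in that basis, while its upper limit in the Haar basis is at least 0.371.

### 4.2 Limitations

Theorem 1 is asymptotic, and we give no rate for $\epsilon_n$. For normal errors it recovers the known leading term and does not sharpen it. The estimator uses $F$ and is not practical as it stands. When $\kappa_1$ strictly exceeds the other two terms, we have not found the exact constant for smooth wavelets.

Some tail condition is necessary. By Theorem 2(d), $\Lambda_n/\log n\to\infty$ in every wavelet basis for Laplace, logistic and finite-variance Student errors.

### 4.3 Relation to Other Work

The replacement of $\log n$ by $\log(n/N)$ is familiar for normal errors (Birgé and Massart, 2001; Abramovich, Benjamini, Donoho and Johnstone, 2006). A division into three regimes like that of Section 1.3 occurs for the largest standardised increment of a random walk, with the Cramér transform in place of $K$ (Shao, 1995; Kabluchko and Wang, 2014).

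Several of our tools are borrowed. The chain rule bound for sequential mixtures appears in Yang and Barron (1999) and Catoni (2004). Tempered posteriors are analysed by Zhang (2006), and weights like $w$ are used by Rigollet and Tsybakov (2011). Gaussian smoothing of an error law is used by Stone (1975). Russo and Zou (2016) control a data-dependent choice through its information content. The prior in our lower bounds is adapted from Donoho and Johnstone (1994).

The new steps are the scalar inequality with constant $\kappa$, and its combination with the removal of noise on a predictable set.

## 5 Appendix: Proofs

### 5.1 Preliminaries

We use four standard facts.

First, whenever the right side is finite,

$$E_r\phi\le D(r\|q)+\log E_q\exp\phi . \tag{6}$$

Moreover $D(r\|q)$ is the supremum of $E_r\phi-\log E_q\exp\phi$ over bounded continuous $\phi$ (Dembo and Zeitouni, 1998, Lemma 6.2.13). By smoothing, we may restrict to $\phi$ with $\|\phi\|_*=\sup(|\phi|+|\phi'|+|\phi''|)<\infty$.

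Second, $I$ is the supremum of $\{E\chi'(e)\}^2/E\chi(e)^2$ over smooth, compactly supported $\chi$ with $E\chi(e)^2>0$. This includes the case $I=\infty$ (Huber, 1981, Section 4.4).

Third, $E\exp(X^2/c)\le A$ implies $E\exp\{u(X-EX)\}\le\exp(\tau^2u^2/2)$ for all $u$, with $\tau$ depending only on $c$ and $A$. The latter bound implies $\operatorname{pr}(|X-EX|>x)\le2\exp\{-x^2/(2\tau^2)\}$ (Vershynin, 2018, Sections 2.5–2.6).

Fourth, $\eta(\cdot,t)$ is 1-Lipschitz, and

$$|\eta(\theta+x,t)-\theta|\le\min(|\theta|,2t)+(|x|-t)_+ . \tag{7}$$

To see (7), check the case $|x|\le t$ and then use the Lipschitz property.

These facts also verify that $\kappa\le2\tau^2$. We have $\kappa_0\le2$; (6) with linear $\phi$ gives $K(a)\ge a^2/(2\tau^2)$; and the tail bound gives $\kappa_\infty\le2\tau^2$.

In Sections 5.2–5.5, $F$ is sub-Gaussian and $\varepsilon=e+sz$. The value of $C$ may change from line to line.

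### 5.2 A Scalar Inequality

**Lemma 1.** *Let $c_0>\kappa$ and $M>0$. There are $s_0>0$ and $C$ such that, for $0\le s\le s_0$ and $|a|\le M$, some $\phi$ satisfies $\|\phi\|_*\le C|a|$ and*

$$E\phi(\varepsilon+a)-\log E\exp\phi(\varepsilon)\ge a^2/c_0. \tag{8}$$

**Proof.** Since $c_0>2/I$, there is a smooth, compactly supported $\chi$ with $E\chi'(e)=1$ and $\operatorname{var}\chi(e)<c_0/2$. For $\phi=2a\chi/c_0$, Taylor expansion shows that the left side of (8) is

$$\frac{2a^2}{c_0}\Big\{E\chi'(\varepsilon)-\frac{\operatorname{var}\chi(\varepsilon)}{c_0}+O(|a|)\Big\},$$

uniformly in $s$. The term in braces exceeds $1/2$ when $s$ is small and $|a|\le a_0$, for some $a_0>0$.

For $a_0\le|a|\le M$ we have $K(a)>a^2/c_0$. So some $\phi$ with $\|\phi\|_*<\infty$ satisfies (8) strictly at $s=0$. By continuity, the same $\phi$ works in a neighbourhood of $(a,0)$. By compactness, finitely many functions cover this range of $a$ for all small $s$. Since $|a|\ge a_0$, they satisfy $\|\phi\|_*\le C|a|$. ∎

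**Lemma 2.** *Let $c>\kappa$. There are $s\in(0,1]$, $\delta_0\in(0,1)$ and positive $c_1,\gamma,C$ with the following property. Let $\pi$ have centre $b$ and spread $v\in(0,\delta_0]$. Put $q=\pi*P$ and $\lambda^2=c_1\log(1/v)$. Then, for every real $x$ and every law $r$ of a real variable $Y$,*

$$E_r\{b+\eta(Y-b,\lambda)-x\}^2\le cD(r\|q)+CD(r\|P_x)+Cv^{1+\gamma}. \tag{9}$$

**Proof.** By translation, take $b=0$. Write $D=D(r\|q)$ and $\Delta=D(r\|P_x)$, and assume both are finite. Fix $\kappa<c_0<c_1<c_2<c$.

For any $u>0$ we have $\varepsilon^2\le(1+u)e^2+(1+u^{-1})s^2z^2$. Since $c_0>\kappa_\infty$, there are therefore $s_1\in(0,1]$ and $A$ such that

$$E\exp(\varepsilon^2/c_0)\le A\qquad(0\le s\le s_1). \tag{10}$$

By (6), $E_r(Y-x)^2\le C(1+\Delta)$.

We choose $M$ in the first case below. We then choose $\delta_0$ so that $\lambda\ge M$, and take $s=\min(s_0,s_1)$, with $s_0$ from Lemma 1.

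*Case $|x|>M$.* Here the constants do not depend on $M$ or on $s\le s_1$. Put $U=\min(|Y|,\lambda)$. Since $\pi(|u|>1)\le v/\rho(1)$ and $\exp(U^2/c_1)\le1/v$,

$$E_q\exp(U^2/c_1)\le E\exp\{(|\varepsilon|+1)^2/c_1\}+1/\rho(1)\le C.$$

So $E_rU^2\le c_1D+C$ by (6). As $|\eta(Y,\lambda)-x|\le U+|Y-x|$,

$$E_r\{\eta(Y,\lambda)-x\}^2\le c_2D+C(1+\Delta). \tag{11}$$

Also $M\le U+|Y-x|$, which gives $M^2\le C(1+D+\Delta)$. For large $M$ it follows that $1\le2C(D+\Delta)/M^2$. Substitute this for the 1 in (11). If $M$ is large enough, the coefficient of $D$ is at most $c$, and (9) holds.

*Case $|x|\le M$.* Constants may now depend on $M$. Take $\phi$ from Lemma 1 with $a=x$, and put $G(u)=E\exp\phi(\varepsilon+u)$. Then $G(0)\ge1/C$ and $\|G-1\|_*\le C|x|$. Taylor's formula for $|u|\le1$, and boundedness for $|u|>1$, give

$$|G(u)-G(0)-G'(0)u\exp(-u^2)|\le C|x|\rho(u).$$

Because the centre of $\pi$ is zero, $\int u\exp(-u^2)\,\pi(du)=0$. Hence

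$$\log E_q\exp\phi=\log\int G\,d\pi\le\log G(0)+C|x|v.$$

By Pinsker's inequality, $E_r\phi\ge E\phi(\varepsilon+x)-C|x|\Delta^{1/2}$. Now (6) and (8) give $D\ge x^2/c_0-C|x|(v+\Delta^{1/2})$, and therefore

$$x^2\le c_1D+C(v^2+\Delta). \tag{12}$$

Next, $|\eta(Y,\lambda)-x|\le|x|+V$, where $V=\{|Y-x|-(\lambda-M)\}_+$. We have

$$\exp(V^2/c_0)\le1+\exp\big[\{(Y-x)^2-(\lambda-M)^2\}/c_0\big].$$

Choose $\gamma\in(0,1]$ with $1+\gamma<c_1/c_0$. By (6) and (10),

$$E_rV^2\le c_0\Delta+c_0A\exp\{-(\lambda-M)^2/c_0\}\le C(\Delta+v^{1+\gamma}).$$

Combining this with (12) and $(|x|+V)^2\le(c_2/c_1)x^2+CV^2$ proves (9). ∎

### 5.3 The Candidates

Fix $c>\kappa$ and take $s,c_1,\delta_0,\gamma$ from Lemma 2. Use Definition 1 with these values, with $\beta\in[1/2,1)$ and with $\delta\le\delta_0$. From now on $C$ may depend on $F,c,\beta$, but not on $\delta,n,\mathcal W$ or $f$. We take $n$ large and write $N=N(f)$.

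Let $S=\{j:|\theta_j|>1\}$, so that $|S|\le N-1$. Let $\theta_j^*$ be the integer nearest to $\theta_j$ for $j\in S$, and zero otherwise. Put $m^*=\theta^*-Z$. Although $m^*$ is random, $g^*=g(m^*)=\mathcal W^T\theta^*$ is not, and $\|f-g^*\|^2\le N$.

**Lemma 3.** *The Shannon entropy of $Z$ satisfies $H(Z)\le CN$, and*

$$E\log\{1/w(m^*)\}\le N\log_+(n/N)+CN\log\log n.$$

**Proof.** Each $\zeta_j=\sum_iW_j(i)\varepsilon_i$ has variance at most 2 and satisfies $\operatorname{pr}(|\zeta_j|>x)\le2\exp(-x^2/C)$. For $j\notin S$,

$$|Z_j|\le2(1+|\zeta_j|)\,1\{|\zeta_j|\ge L/2-1\},$$

so $E|Z_j|\le n^{-3}$.

For an integer-valued $X$ and $0<a<1$, comparison with the law proportional to $a^{|x|}$ gives

$$H(X)\le\log\frac{1+a}{1-a}+E|X|\log(1/a).$$

For $j\notin S$, take $X=Z_j$ and $a=1/n$, obtaining $H(Z_j)\le C/n$. For $j\in S$, let $X$ be $Z_j/L$ minus the integer nearest to $\theta_j/L$. Then $E|X|\le3$, and $a=1/2$ gives $H(Z_j)\le C$. Summing proves the first claim.

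Let $k$ count the nonzero entries of $m^*$. Then $Ek\le|S|+n^{-2}\le N\le n+1$, and

$$\log\frac1{w(m^*)}\le(k+1)\log2+\Big(k+k\log\frac{n+1}k\Big)+2\sum_j\log(1+2|m_j^*|).$$

The middle term is concave and increasing for $k\in[0,n+1]$, so its mean is at most $N\log_+(n/N)+2N$. In the last sum, $E|m_j^*|\le L+2$ for $j\in S$, and $E|m_j^*|\le n^{-3}$ otherwise. Jensen's inequality completes the proof. ∎

Let $\mathcal F_i=\sigma(Z,Y_1,\dots,Y_i)$. The distribution $\pi_i$ and the event $\{i\in T\}$ are $\mathcal F_{i-1}$-measurable. Let $r_i$ be the conditional law of $Y_i$ given $\mathcal F_{i-1}$, and put $\Delta_i=D(r_i\|P_{f_i})$.

Since the $Y_i$ are independent, $E\Delta_i$ is the mutual information between $Y_i$ and $Z$ given $Y_1,\dots,Y_{i-1}$. As $Z$ is a function of $Y$, the chain rule yields

$$\sum_iE\Delta_i=H(Z)\le CN. \tag{13}$$

### 5.4 Noise on a Predictable Set

**Lemma 4.** *There is a decomposition $\varepsilon_i=\varepsilon_i'+d_i$ into $\mathcal F_i$-measurable terms such that $E\|d\|^2\le CN$ and*

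$$E\{\exp(u\varepsilon_i')\mid\mathcal F_{i-1}\}\le\exp(\tau_1^2u^2/2)\qquad\text{for all }u, \tag{14}$$

*where $\tau_1$ depends only on $F$ and $c$.*

**Proof.** Work conditionally on $\mathcal F_{i-1}$, and write $X=\varepsilon_i$. Let $\ell$ be a jointly measurable version of the conditional density of $X$ with respect to $P$. Then $\Delta_i=\int(\ell\log\ell-\ell+1)\,dP$, and the integrand is nonnegative. With $c_0$ and $A$ as in (10), let $G$ be the event

$$\log\ell(X)\le1+X^2/(2c_0).$$

Put $\varepsilon_i'=X1_G-E(X1_G)$. By (10), $E\exp\{X^21_G/(2c_0)\}\le1+3A$, which gives (14).

Where the inequality defining $G$ fails, $\ell\log\ell-\ell+1\ge\ell x^2/(2c_0)$. So $E(X^21_{G^c})\le2c_0\Delta_i$. Also, (6) with linear $\phi$ gives $(EX)^2\le C\Delta_i$. Since $d_i=X1_{G^c}-E(X1_{G^c})+EX$, its conditional second moment is at most $C\Delta_i$. Now sum and use (13). ∎

**Lemma 5.** *Let $\xi_j=\sum_{i\in T}W_j(i)\varepsilon_i'$. Then*

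$$E\sum_j(|\xi_j|-t_n)_+^2\le o(1)\,(1+E|T|),$$

*where the $o(1)$ depends only on $n$ and $\tau_1$.*

**Proof.** If $E\exp(uX)\le\exp(Vu^2/2)$ for all $u$, integration of the tail bound gives

$$E(|X|-t/2)_+^2\le4V\exp\{-t^2/(8V)\}. \tag{15}$$

Fix $\omega>0$. Let $i_j$ be the first index $i$ at which $\sum_{l\le i,\,l\in T}W_j(l)^2>\omega$, and put $i_j=\infty$ if there is none. The event $\{i_j=i\}$ belongs to $\mathcal F_{i-1}$. Split $\xi_j=\xi_j'+\xi_j''$ into the sums over $i<i_j$ and $i\ge i_j$.

The multipliers of the $\varepsilon_i'$ in $\xi_j'$ are predictable, and their squares sum to at most $\omega$. Iterating (14) shows that (15) applies to $\xi_j'$ with $V=\tau_1^2\omega$. On $\{i_j=i\}$, conditionally on $\mathcal F_{i-1}$, it applies likewise to $\xi_j''$ with $V=\tau_1^2$. On $\{i_j=\infty\}$ we have $\xi_j''=0$.

The columns of $\mathcal W$ are unit vectors, so

$$\sum_j\operatorname{pr}(i_j<\infty)\le\omega^{-1}E\sum_{i\in T}\sum_jW_j(i)^2=\omega^{-1}E|T|.$$

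Consequently

$$E\sum_j(|\xi_j|-t_n)_+^2\le8\tau_1^2\Big\{n\omega\exp\Big(-\frac{t_n^2}{8\tau_1^2\omega}\Big)+\frac{E|T|}\omega\exp\Big(-\frac{t_n^2}{8\tau_1^2}\Big)\Big\}.$$

Take $\omega=t_n^2/(8\tau_1^2\log n)$. The first term in braces is then $\omega$, which tends to zero. The coefficient of $E|T|$ also tends to zero, because $t_n^2=(\log n)^{1/2}$. ∎

### 5.5 Proof of Theorem 1

*The cumulative prediction loss.* Put $q_i=\pi_i*P$ and

$$A_i(y)=\int\Big\{\frac{p(y-u)}{p(y-f_i)}\Big\}^\beta\pi_i(du).$$

The product of the $A_i(Y_i)$ telescopes. Since the weights sum to at most one,

$$\prod_iA_i(Y_i)\ge w(m^*)\prod_i\Big\{\frac{p(Y_i-g_i^*)}{p(Y_i-f_i)}\Big\}^\beta .$$

Convolution with $F$ cannot increase a divergence, so $D(P_{f_i}\|P_{g_i^*})\le(f_i-g_i^*)^2/(2s^2)$. Take logarithms and expectations. By Lemma 3,

$$\sum_iE\{-\log A_i(Y_i)\}\le B,\qquad B=N\log_+(n/N)+CN\log\log n. \tag{16}$$

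The expectations are well defined: $\int A_i\,dP_{f_i}\le1$, so (6) gives $E\log_+A_i(Y_i)\le E\Delta_i+\log2$.

We draw two conclusions from (16). First, Jensen's inequality gives $A_i\le(dq_i/dP_{f_i})^\beta$. Hence $E_{r_i}(-\log A_i)\ge\beta\{D(r_i\|q_i)-\Delta_i\}$, and by (13),

$$\sum_iED(r_i\|q_i)\le B/\beta+CN. \tag{17}$$

Second, for $a,b\ge0$ and $\beta\in[1/2,1)$, the weighted arithmetic–geometric mean inequality gives

$$a^\beta b^{1-\beta}\le(2\beta-1)a+2(1-\beta)\sqrt{ab}=\beta a+(1-\beta)b-(1-\beta)(\sqrt a-\sqrt b)^2.$$

Write $p_u=p(\cdot-u)$. Apply the Cauchy–Schwarz inequality to the identity $u-x=\int\{y-(u+x)/2\}(p_u-p_x)\,dy$. Since $\operatorname{var}\varepsilon\le2$,

$$\int(\sqrt{p_u}-\sqrt{p_x})^2\,dy\ge\frac{(u-x)^2}{8+(u-x)^2}\ge\frac{\rho(u-x)}9.$$

The last two displays and the definition of spread imply $\int A_i\,dP_{f_i}\le1-(1-\beta)v_i/9$. By (6), $E_{r_i}(-\log A_i)\ge(1-\beta)v_i/9-\Delta_i$. Therefore

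$$\sum_iEv_i\le CN\log n,\qquad E|T|\le C\delta^{-1}N\log n. \tag{18}$$

*The error off $T$.* Let $u_i=(\tilde y_i-f_i)1\{i\notin T\}$. On $\{i\notin T\}$, apply Lemma 2 conditionally on $\mathcal F_{i-1}$, with $x=f_i$ and $r=r_i$. Summing, and using (13), (17) and (18), we obtain

$$E\|u\|^2\le\frac c\beta N\log_+\frac nN+CN\log\log n+C\delta^\gamma N\log n. \tag{19}$$

*The final threshold.* We have $\mathcal W\tilde y=\theta+\xi+\mathcal W(u+d1_T)$. By orthogonality, the Lipschitz property of $\eta$ and (7),

$$\|\hat f-f\|\le\|u\|+\|d\|+\Big\{\sum_j\min(\theta_j^2,4t_n^2)\Big\}^{1/2}+\Big\{\sum_j(|\xi_j|-t_n)_+^2\Big\}^{1/2}.$$

The second term has mean square at most $CN$, by Lemma 4. The square of the third is at most $4t_n^2N$. For fixed $\delta$, the fourth has mean square $o(N\log n)$, by Lemma 5 and (18). Since $E\|u\|^2\le CN\log n$, Minkowski's inequality gives

$$E\|\hat f-f\|^2\le E\|u\|^2+o(N\log n),$$

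uniformly in $f$ and $\mathcal W$.

Given $\epsilon>0$, choose $c$ and $\beta$ with $c/\beta\le\kappa+\epsilon$. Then choose $\delta$ so that $C\delta^\gamma\le\epsilon$ in (19). For $n\ge n_0(F,\epsilon)$, inequality (5) holds with $3\epsilon$ in place of $\epsilon_n$. Letting $\epsilon$ decrease sufficiently slowly with $n$ proves the theorem. For the finitely many remaining $n$, take $\hat f=y$ and $\epsilon_n=n/\log n$. ∎

### 5.6 Proof of Theorem 2

Fix $\alpha\in(0,1/3)$. For a real $\mu=\mu_n$, let $Q_j$ be the law of $y$ when $f=\mu W_j$. Let $\ell_j\in[0,\infty]$ be the likelihood ratio of $Q_j$ against $f=0$.

**Lemma 6.** *Suppose that, along a sequence of sample sizes, $Q_j(\ell_j>n^{1-2\alpha})\to0$ uniformly over a set of $J\ge n^{1-\alpha}$ rows. Then $\Lambda_n\ge\{1-o(1)\}\mu^2$ along that sequence.*

**Proof.** Let the coefficients of these rows be independent, equal to $\mu$ with probability $\pi=(\log n)/J$ and zero otherwise. Set the other coefficients to zero. The prior mean of $N(f)$ is at most $1+\log n$.

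Revealing all coefficients except $\theta_j$ can only lower the Bayes risk for $\theta_j$. The resulting two-point problem has Bayes risk

$$\pi\mu^2E_{Q_j}\frac{1-\pi}{1-\pi+\pi\ell_j}=\{1-o(1)\}\pi\mu^2,$$

because $\pi n^{1-2\alpha}\to0$. Summing over $j$ gives $(1+\log n)\Lambda_n\ge\{1-o(1)\}\mu^2\log n$. ∎

In each part below we verify the hypothesis of Lemma 6. The stated bound then follows on letting $\alpha\to0$.

*Part (a).* We may assume $I<\infty$. Take the rows supplied by diffuseness, and put $\mu^2=2(1-3\alpha)(\log n)/I$ and $a_i=\mu W_j(i)$. Then $\ell_j=\prod_iR_{a_i}(y_i)$, where $R_a(y)=h(y-a)/h(y)$. By [F1], the $Q_j$-probability that some factor exceeds 2 is at most $C\mu^2\max_i|a_i|^\gamma$, which tends to zero.

Fix $u>0$, and define $G$ on $[0,\infty)$ by $G(1)=2u(1+u)$ and

$$x^{1+u}1\{x\le2\}=1+(1+u)(x-1)+G(x)(\sqrt x-1)^2.$$

The function $G$ is bounded, and is continuous at 1. A location family with finite information is differentiable in quadratic mean (Lehmann and Romano, 2005, Section 12.2). Thus $(\sqrt{R_a}-1)/a\to-h'/(2h)$ in $L^2(F)$ as $a\to0$. Since $E_FR_a\le1$,

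$$E_F\big[R_a^{1+u}1\{R_a\le2\}\big]\le1+a^2\{u(1+u)I/2+o(1)\}.$$

By Markov's inequality, the $Q_j$-probability that all factors are at most 2 and $\ell_j>n^{1-2\alpha}$ is at most

$$n^{-u(1-2\alpha)+u(1+u)(1-3\alpha)+o(1)}.$$

This tends to zero if $u$ is small enough.

*Part (b).* Fix $a\ne0$ with $K(a)<\infty$; if there is none, then $\kappa_1=0$. Put $m=\lfloor(1-3\alpha)(\log n)/K(a)\rfloor$. Choose a basis containing the normalised indicators of $\lfloor n/m\rfloor$ disjoint blocks of length $m$, and take $\mu=a\sqrt m$.

Under $Q_j$, $\log\ell_j$ is a sum of $m$ independent, identically distributed terms with mean $K(a)$. The weak law of large numbers verifies the hypothesis of Lemma 6, and $\mu^2\sim(1-3\alpha)\{a^2/K(a)\}\log n$.

For the Haar basis, let $m$ run through the powers of two. Let $n$ be the least power of two with $(1-3\alpha)\log n\ge mK(a)$. Use the $n/m$ Haar vectors whose nonzero entries are $\pm m^{-1/2}$. When $F$ is symmetric, $\log\ell_j$ has the same law as for a block of length $m$, so the same argument applies.

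*Part (c).* We may assume $\kappa_\infty>0$. For $0<c<\kappa_\infty$ there are arbitrarily large $|x|$ with $h(x)\ge\exp(-x^2/c)$. By reflection, suppose these $x$ are positive. Put $\mu=x-\sqrt x$, and let $n$ be the least integer with $(1-3\alpha)\log n\ge x^2/c$.

With probability tending to one, $|e_j|\le\sqrt x$. Monotonicity then gives $h(\mu+e_j)\ge h(x)$, so that $\ell_j\le Cn^{1-3\alpha}$. Lemma 6 applies with $\mu^2\sim c(1-3\alpha)\log n$. Let $c$ increase to $\kappa_\infty$.

*Part (d).* Use the $n/2$ wavelets of the finest level, with $\mu^2=c(1-3\alpha)\log n$. Their nonzero entries form a fixed finite list. Since $h$ is bounded, under $Q_j$,

$$\log\ell_j\le C-\sum_{i:\,W_j(i)\ne0}\log h\{e_i+\mu W_j(i)\}\le\{1+o_p(1)\}\mu^2/c.$$

Lemma 6 applies once more. ∎
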